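# Incremental Medians with Constant Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *incremental medians problem*, the number $k$ of facilities that may be open in a metric space grows by one at each step, and the open facilities must stay competitive with the optimal $k$-median. Chrobak and Hurand showed that, if no facility is ever closed, the competitive ratio cannot be smaller than $2.01$. We prove that a constant amortized number of closings per step brings the ratio arbitrarily close to $1$, and we determine how many are needed. For ratio $1+\epsilon$ the answer is $\Theta(\epsilon^{-1}\log\epsilon^{-1})$. If $k$ may go either up or down by one at each step, it is $\Theta(\epsilon^{-2})$. The lower bounds hold even offline. The upper bounds use optimal $k$-medians; given a polynomial-time $\rho$-approximation algorithm instead, they yield ratio $(1+\epsilon)\rho$ in polynomial time. Finally, if the number of closings must be bounded by a constant in every single step, then ratio $3/2+\epsilon$ can be achieved (with no limit on the running time), while ratio $6/5$ cannot.

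## 1 Introduction

An instance of the *$k$-median problem* consists of a set $\mathcal C$ of customers and a set $\mathcal F$ of $n$ facilities, all located in a metric space. We wish to open at most $k$ facilities so that the total distance from the customers to their nearest open facilities is as small as possible. The problem is NP-hard. Cohen-Addad *et al.* [6] gave a $(2+\epsilon)$-approximation algorithm, and a recent preprint [18] obtains ratio $1+2/e+\epsilon$, where $1+2/e$ is best possible unless P = NP.

Mettu and Plaxton [17] asked what can be done when the budget $k$ grows over time and a facility, once opened, stays open. A solution is then an *incremental sequence* $F_1\subseteq F_2\subseteq\dots\subseteq F_n$ with $|F_k|\le k$. It is *$R$-competitive* if every $F_k$ costs at most $R$ times the optimum for budget $k$. They proved that a constant $R$ can always be achieved, and that $R\ge2$ is necessary. Lin *et al.* [14] and Chrobak *et al.* [4] lowered the upper bound to $8$. Chrobak and Hurand [3] then placed the best ratio between $2.01$ and $2+4\sqrt2$.

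These lower bounds do not depend on computational hardness: on the instances in question, better sequences do not exist. Chrobak and Hurand raised the question of how much of the problem's difficulty is of this structural kind. We approach it by measuring how far near-optimal solutions are from being nested. We allow the algorithm to close facilities and reuse the freed budget, and we call the number of closings its *recourse*. The budget may never be exceeded. Incremental sequences are the solutions with recourse $0$.

The obvious way to get ratio $1+\epsilon$ is to start afresh whenever the optimum has dropped by a factor of $1+\epsilon$. Each restart may close every facility, and the optimum may drop that much at every step. So the resulting bound on the recourse per step grows with the instance.

**Our results.** We show that the recourse per step need not depend on the instance at all, and we find its order of growth in $\epsilon$. On every metric instance, ratio $1+\epsilon$ can be maintained with $O(T\epsilon^{-1}\log\epsilon^{-1})$ closings in the first $T$ steps, for all $T$ simultaneously (Theorem 4). In particular, the facilities can be ordered so that, for every $k$, the first $O(k\epsilon^{-1}\log\epsilon^{-1})$ of them include a $(1+\epsilon)$-approximate $k$-median. The bound on the recourse is tight, including the logarithm (Theorem 2).

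Next we let the budget fluctuate, going up or down by one at each step. Ratio $1+\epsilon$ can still be maintained online, now with amortized recourse $O(\epsilon^{-2})$ (Theorem 7). This is also tight (Theorem 2), so the two models are different.

Both constructions work with any given approximate medians. A polynomial-time $\rho$-approximation algorithm thus yields polynomial-time $(1+\epsilon)\rho$-competitive algorithms with the same recourse. With [6] this is already below the bound of $2.01$ from [3], and with [18] it matches the hardness threshold. In this sense, once constant amortized recourse is allowed, all of the remaining difficulty is computational.

Amortization is necessary for these results. If the recourse must be bounded by a constant in every step, then ratio $6/5$ is impossible (Theorem 8). Even so, a sequence with ratio $3/2+\epsilon$ always exists, with a constant depending only on $\epsilon$ (Theorem 10). We do not narrow the gap left in [3] for recourse $0$.

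**Related work.** A trade-off of this type is known for online spanning trees, where Megow *et al.* [16] obtained ratio $1+\epsilon$ with constant amortized recourse. For medians, recourse has been studied with $k$ fixed and the customers changing [12, 8, 1, 2, 7]. The bounds in those papers have factors polylogarithmic in the size or the aspect ratio of the instance. Their ratios are large constants, except in the work of Chan *et al.* [2], who reach $1+\epsilon$ for insertions given an exact offline solver. We borrow the idea of well-separated pairs of facilities from Fichtenberger *et al.* [8]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

Each customer $x$ has a weight $w_x>0$. (Rational weights can be scaled to integers and replaced by several unit customers at one location.) For a nonempty set $Y$, let $d(x,Y)$ be the distance from $x$ to $Y$. As in [3], let $\Gamma_Y(x)$ be a point of $Y$ nearest to $x$. The triangle inequality gives
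$$d\big(x,\Gamma_Y(\Gamma_X(x))\big)\le 2d(x,X)+d(x,Y).\tag{1}$$
For nonempty $F\subseteq\mathcal F$, let $\mathit{cost}(F)=\sum_x w_x\,d(x,F)$, and let $\mathit{opt}_k$ be the minimum cost of $k$ facilities. We write $\triangle$ for the symmetric difference, and we assume $0<\epsilon\le1/2$ throughout.

A *budget sequence* is a sequence $k_1,k_2,\dots$ in $\{1,\dots,n\}$ with $k_1=1$ and $|k_{t+1}-k_t|=1$. The *growing* sequence is $k_t=t$. The algorithm knows the instance. At step $t$ it learns $k_t$ and chooses a set $F_t$ with $|F_t|\le k_t$. It is $R$-competitive if $\mathit{cost}(F_t)\le R\cdot\mathit{opt}_{k_t}$ for all $t$. It has *amortized recourse* $r$ if
$$\sum_{t=2}^{T}|F_{t-1}\setminus F_t|\le rT\qquad\text{for all }T.$$

A *table* is a list $S_1,\dots,S_n$ of facility sets, with $|S_k|=k$, whose costs $c_k=\mathit{cost}(S_k)$ are non-increasing. We put $c_0=\infty$. The table is *$\rho$-approximate* if $c_k\le\rho\cdot\mathit{opt}_k$ for all $k$. Optimal medians form a table with $\rho=1$.

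Any list with $|S_k|\le k$ can be turned into a table without increasing a cost. First pad each set to size $k$. Then, for $k=2,\dots,n$, if $c_k>c_{k-1}$, replace $S_k$ by $S_{k-1}$ plus one more facility.

## 3 Two Lower Bounds

Both lower bounds come from one family of instances.

**Intuition.** A star with three leaves uses its facilities efficiently only when it has one or three of them. A supply of such stars therefore absorbs the budget two units at a time. The odd unit goes to a *switch*, which must then be opened and closed alternately. The switch slightly changes the best location of the facility at each of many distant *sites*. The changes add up to more than an $\epsilon$ fraction of the cost, so most sites must follow the switch.

**The instance.** The parameters are integers $B,L\ge1$ and $m\ge0$. Let $N=L^2$, and let $v_j=8^{B+1-j}$ for $j=1,\dots,B+1$.

For each $b=1,\dots,B$ there are $m$ *stars of class $b$*. Such a star has a hub joined to three leaves by edges of length $1$. All four points are facilities, and each leaf is a customer of weight $6v_{b+1}$.

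The *main component* has $N$ sites and $B$ further facilities $z_1,\dots,z_B$, the switches. Site $a$ has a customer $o_a$ of weight $v_1/L$. For each $j=1,\dots,B+1$, it also has a facility $s_{a,j}$ and a customer $x_{a,j}$ of weight $v_j/N$. The edges are as follows:

- $o_a$ is joined to each $s_{a,j}$ with length $1$;
- $x_{a,j}$ is joined to $z_j$ with length $L$ (if $j\le B$), to $s_{a,j}$ with length $L+1$, and to each other facility of site $a$ with length $L+2$.

Within a component, distances are measured along shortest paths. Different components are at a common, sufficiently large distance.

The main component is bipartite, so each of its edges is a shortest path, and $x_{a,j}$ is at distance at least $L+2$ from every facility not adjacent to it. Also, $o_a$ is at distance at least $2L+2$ from every facility outside site $a$.

For $b=1,\dots,B+1$, let $K_b=N+Bm+(b-1)(2m+1)$.

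**Lemma 1.** *Suppose that*
$$\epsilon\,(21m+5L\cdot8^B)<1/4,\tag{2}$$
*and let $K_1\le k<K_{B+1}$. If $F$ and $F'$ are $(1+\epsilon)$-approximate solutions for budgets $k$ and $k+1$, then $|F\setminus F'|\ge N/2$ and $|F'\setminus F|\ge N/2$.*

*Proof.* Choose $b$ with $K_b\le k<K_{b+1}$, and put $u=v_{b+1}$. Let $\Lambda(X)=\mathit{cost}(X)+9u|X|$, and let $\Lambda^*$ be the minimum of $\Lambda$. Call $X$ *good* if $\Lambda(X)<\Lambda^*+u/4$. A good set $X$ meets every component. No modification lowers $\Lambda(X)$ by $u/4$ or more, which has four consequences.

(i) A star with leaf weight $w$ and with $1,2,3,4$ facilities contributes at best $3w+9u$, $2w+18u$, $27u$, $36u$, respectively, to $\Lambda$. For class $b$ these values are $27u,30u,27u,36u$, so such a star has one or three facilities. A star of a smaller class has $w\ge48u$, and so has three. A star of a larger class has $w\le3u/4$, and so has one.

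(ii) Every site has a facility in $X$. Otherwise, opening one would save at least $2L\cdot v_1/L\ge16u$ on $o_a$.

(iii) For $j<b$ we have $z_j\in X$, since opening $z_j$ saves at least $v_j\ge64u$. For $j>b$ we have $z_j\notin X$, since by (ii) closing $z_j$ costs at most $2v_j\le2u$.

(iv) No site has two facilities in $X$. Closing one of them, say $s_{a,j}$, would cost nothing if $j<b$, and at most $v_j/N\le8u$ otherwise.

It follows that $|X|-K_b$ is odd if and only if $z_b\in X$.

We now look at the choices made at the sites. Measure savings against distance $L+2$ for each $x_{a,j}$. Facility $s_{a,j}$ saves $v_j/N$, unless $z_j$ is open, in which case it saves nothing.

- If $z_b\notin X$, then $s_{a,b}$ saves $8u/N$ and any other choice saves at most $u/N$. So more than $27N/28$ sites use $s_{a,b}$.
- If $z_b\in X$, then $s_{a,b}$ saves nothing and the best choice, $s_{a,b+1}$, saves $u/N$. So fewer than $N/4$ sites use $s_{a,b}$.

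With the best choices, the sites save $8u$ in the first case. In the second case the sites and $z_b$ together save $u+16u$, and the extra facility adds $9u$ to $\Lambda$. The two cases are therefore tied. By (i), so are the two options for each star of class $b$.

Hence $\Lambda$ has a minimizer of every cardinality $i$ with $K_b\le i\le K_{b+1}$. For these $i$ we have $\mathit{opt}_i+9ui=\Lambda^*$ and
$$\mathit{opt}_i\le 18mu\cdot\tfrac87+Lv_1+(L+2)\cdot\tfrac87v_1\le(21m+5L\cdot8^B)\,u .$$
By (2), a $(1+\epsilon)$-approximate solution $X$ for budget $i$ satisfies
$$\Lambda^*\le\Lambda(X)<\Lambda^*+u/4-9u(i-|X|).$$
So $X$ is good and $|X|=i$.

Consequently, exactly one of $F$ and $F'$ contains $z_b$. They then use different facilities at more than $27N/28-N/4\ge N/2$ sites. □

**Theorem 2.** *For every sufficiently small $\epsilon$ the following hold, even for algorithms that know the budget sequence in advance.*

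(a) *On some instance, every $(1+\epsilon)$-competitive algorithm for the growing budget has amortized recourse $\Omega(\epsilon^{-1}\log\epsilon^{-1})$.*

(b) *On some instance and budget sequence, every $(1+\epsilon)$-competitive algorithm has amortized recourse $\Omega(\epsilon^{-2})$.*

*Proof.* (a) Take $m=\lfloor1/(200\epsilon)\rfloor$, $B=\lfloor\frac14\log_8\epsilon^{-1}\rfloor$ and $L=\lceil\sqrt{Bm}\,\rceil$. Then $L\cdot8^B=o(1/\epsilon)$, so (2) holds. Let $T=K_{B+1}$, which is at most $5N$. By Lemma 1, the first $T$ steps involve at least $B(2m+1)N/2\ge(Bm/5)\,T$ closings.

(b) Take $B=1$, $m=0$ and $L=\lfloor1/(200\epsilon)\rfloor$. Again (2) holds. Let the budget grow to $N$ and then alternate between $N+1$ and $N$. Each step after the first $N$ involves at least $N/2=\Omega(\epsilon^{-2})$ closings. □

## 4 An Upper Bound for Growing Budgets

We take an ordinary incremental sequence with a constant ratio, and show that near-optimal solutions can be found close to it.

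### 4.1 Moving a Solution Towards a Larger One

**Lemma 3.** *Let $|S|=k\le l=|H|$. In polynomial time one can find a set $F$ with $|F|=k$ such that*
$$\mathit{cost}(F)\le\mathit{cost}(S)+2\,\mathit{cost}(H)\qquad\text{and}\qquad|H\setminus F|\le2(l-k).$$

*Proof.* Say that a facility $f$ *covers* $h\in H$ if $d(h,f)\le d(h,S)$. Each $h$ covers itself. Start with $F=S$, which covers all of $H$.

Suppose that removing some $f\in F\setminus H$ would leave at most one point of $H$ uncovered. Then replace $f$ by that point or, if there is none, by any point of $H\setminus F$. The new set has $k$ elements, covers $H$, and has a larger intersection with $H$. Repeat this as long as possible.

At the end, each $f\in F\setminus H$ is the only cover of at least two points of $H$, and these points lie outside $F$. Thus
$$|H\setminus F|\ge2|F\setminus H|=2|H\setminus F|-2(l-k),$$
which is the second claim. For the first, let $x$ be a customer and $h=\Gamma_H(x)$. Then $d(x,F)\le d(x,h)+d(h,S)\le2d(x,H)+d(x,S)$. □

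### 4.2 Near-Optimal Medians for All Budgets

Lin *et al.* [14] compute a $16$-competitive incremental sequence in polynomial time. By listing the facilities in order of first appearance and taking prefixes, we obtain $H_1\subseteq\dots\subseteq H_n$ with $|H_k|=k$ and $\mathit{cost}(H_k)\le16\,\mathit{opt}_k$.

**Construction of the sequence.** Fix a table and let $\delta=\epsilon/3$. Put $p_1=1$. Let $p_{i+1}$ be the least $k$ with $c_k<c_{p_i}/(1+\delta)$, as long as there is one.

Let $l_i$ be the least $l\ge p_i$ with $c_l\le\delta c_{p_i}/32$, and let $G_i$ be the result of Lemma 3 for $S_{p_i}$ and $H_{l_i}$. If there is no such $l$, take $l_i=n$ and $G_i=S_{p_i}$. In both cases,
$$|G_i|=p_i,\qquad\mathit{cost}(G_i)\le(1+\delta)c_{p_i},\qquad|H_{l_i}\setminus G_i|\le2(l_i-p_i).\tag{3}$$
The algorithm switches to $G_i$ when the budget reaches $p_i$, and does nothing at other steps.

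**Theorem 4.** *Given a $\rho$-approximate table, this algorithm runs in polynomial time, is $(1+\epsilon)\rho$-competitive for the growing budget, and has amortized recourse $O(\epsilon^{-1}\log\epsilon^{-1})$.*

*Proof.* By (3) and the choice of the $p_i$, the cost at budget $k$ is at most $(1+\delta)^2c_k\le(1+\epsilon)c_k$.

Let $e_i=|G_i\setminus H_{p_i}|=|H_{p_i}\setminus G_i|$. By (3), $e_i\le\min\{p_i,\,2(l_i-p_i)\}$. Since $H_{p_i}\subseteq H_{p_{i+1}}$, we have $|G_i\setminus G_{i+1}|\le e_i+e_{i+1}$. So the first $T$ steps involve at most $2\sum_{p_i\le T}e_i$ closings.

If $j\in[p_i,l_i)$, then $c_j\le c_{p_i}<32c_j/\delta$. Each integer $j$ therefore lies in at most
$$q=1+\log_{1+\delta}(32/\delta)=O(\epsilon^{-1}\log\epsilon^{-1})$$
of these intervals. The intervals with $l_i\le T$ have total length at most $qT$, so they contribute at most $2qT$ to $\sum e_i$. At most $q$ intervals have $p_i\le T<l_i$, and each contributes at most $T$. The number of closings is thus at most $6qT$. □

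## 5 An Upper Bound for Fluctuating Budgets

The construction above may pay for a large change by charging it to steps far away. If the budget oscillates, the same change can be required again and again, so we need a local guarantee.

**Intuition.** Suppose that lowering the budget from $k$ by $\ell$ units is just enough to raise the optimum by a large constant factor. We show that the optimum is then almost constant within distance about $\epsilon\ell$ of $k$. We also show that near-optimal solutions in this range can be made to agree on all but $O(\ell/\epsilon)$ facilities. So $O(\ell/\epsilon)$ changes buy $\Omega(\epsilon\ell)$ steps.

### 5.1 Thinning and Exchanging

The first lemma is a form of an argument of Chrobak, Kenyon and Young [5]. A related stability property of the optimum is used in [1].

**Lemma 5.** *Let $|S|=j\le p\le p'=|H|$, with $j<p'$. In polynomial time one can find $X\subseteq H$ with $|X|=p$ and*
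$$\mathit{cost}(X)\le\mathit{cost}(H)+2\,\mathit{cost}(S)\cdot\frac{p'-p}{p'-j}.$$

*Proof.* Let $P$ be a $j$-element subset of $H$ that contains $\Gamma_H(s)$ for every $s\in S$. For $h\in H\setminus P$, define its *loss* as the increase in cost when the customers of $h$ are sent to $P$. By (1), the $p'-j$ losses add up to at most $2\,\mathit{cost}(S)$. Delete the $p'-p$ facilities with the smallest losses. □

The next lemma pairs facilities of two solutions that are much closer to each other than to the rest, as in [8]; see also [13, 2]. We exchange the paired facilities in both solutions at once. This will let us bound the damage to one solution by the amount by which the other is suboptimal.

**Lemma 6.** *Let $S$ and $H$ have cost at most $C$, where $C>0$. Let $0<\eta\le1/2$, and let $L\ge\max\{1,|S|-|H|\}$ be an integer. In polynomial time one can find either*

(a) *a nonempty set $X$ with $|X|=|H|-L$ and $\mathit{cost}(X)\le2C$, or*

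(b) *sets $F$ and $H'$ with $|F|=|S|$, $|H'|=|H|$, $|F\triangle H|\le16L/\eta$ and*
$$\mathit{cost}(F)+\mathit{cost}(H')\le\mathit{cost}(S)+\mathit{cost}(H)+8\eta C.$$

*Proof.* If $|H|=1$, take $F=S$ and $H'=H$. Otherwise, for $h\in H$, let $A_h$ be the set of customers $x$ with $\Gamma_H(x)=h$. Let $W_h$ be their total weight, and let $\sigma_h=d(h,H\setminus\{h\})$.

Call $h$ *cheap* if $W_h\sigma_h\le C/L$. Join each point of $H$ to one nearest other point of $H$. No subgraph of the resulting graph has more edges than vertices, so the graph is $3$-colorable. If there are at least $3L$ cheap facilities, delete $L$ of them that have the same color. Their chosen nearest points remain, so the cost rises by at most $C$, and we have (a). From now on assume that fewer than $3L$ facilities are cheap.

Call $h$ *busy* if $\sum_{x\in A_h}w_x\big(d(x,H)+d(x,S)\big)>\eta C/L$. At most $2L/\eta$ facilities are busy. Call $h$ *calm* if it is neither cheap nor busy. All but at most $D=3L+2L/\eta$ facilities of $H$ are calm. For a calm $h$,
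$$W_h\,d(h,S)\le\sum_{x\in A_h}w_x\big(d(x,h)+d(x,S)\big)\le\eta C/L<\eta W_h\sigma_h,$$
and so $d(h,S)<\eta\sigma_h$.

Let $B_h$ be the open ball of radius $\sigma_h/2$ around $h$. These balls are disjoint, and the ball of each calm facility meets $S$. So at most $|S|-(|H|-D)\le L+D$ calm facilities have two or more points of $S$ in their ball. Let $Q$ be the set of the other calm facilities. For $h\in Q$, let $s_h$ be the unique point of $S\cap B_h$.

Obtain $F$ from $S$ by replacing each $s_h$ with $h$, and obtain $H'$ from $H$ by replacing each $h\in Q$ with $s_h$. Both cardinalities are preserved. We have $Q\subseteq F\cap H$, $|H\setminus Q|\le L+2D$ and $|F\setminus Q|\le2L+2D$. Hence $|F\triangle H|\le3L+4D\le16L/\eta$.

To bound the cost, it is enough to show that every customer $x$ satisfies
$$d(x,F)+d(x,H')\le(1+4\eta)\big(d(x,S)+d(x,H)\big).\tag{4}$$
Let $h=\Gamma_H(x)$ and $s=\Gamma_S(x)$.

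*Case 1:* $h\in Q$ and $s=s_h$. Then $h\in F$ and $s\in H'$, and (4) follows.

*Case 2:* otherwise. If $h\notin Q$, then $h\in H'$. If $h\in Q$, then $s\notin B_h$, so $d(h,s_h)<\eta\sigma_h\le2\eta\,d(h,s)$. Either way, $d(h,H')\le2\eta\,d(h,s)$.

Similarly, either $s\in F$, or $s=s_g$ for some $g\in Q$ with $g\ne h$. In the latter situation $d(h,s)\ge(1-\eta)\sigma_g\ge\sigma_g/2$, so $d(s,g)\le2\eta\,d(h,s)$. Either way, $d(s,F)\le2\eta\,d(h,s)$. Since $d(h,s)\le d(x,h)+d(x,s)$, we obtain (4). □

### 5.2 The Online Algorithm

Let $\eta=\epsilon/1000$, and start from a $\rho$-approximate table. All the sets below are computed before the first step.

Say that a set $X$ *refutes* the table if $\mathit{cost}(X)<(1-\eta)c_{|X|}$. Whenever the computation produces such a set, we put it in place of $S_{|X|}$, restore monotonicity as in Section 2, and start again. Each entry can be refuted at most $\eta^{-1}\ln\rho$ times, and an optimal table is never refuted. We describe the last run, in which no refutation occurs.

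**Solutions that mostly agree.** Let $a_1=1$ and $\gamma_i=c_{a_i}$. Let $a_{i+1}$ be the least $k$ with $c_k<\gamma_i/2$, as long as there is one. *Phase $i$* consists of the budgets from $a_i$ to $a_{i+1}-1$, and the last phase extends to $n$. Thus $\gamma_i/2\le c_k\le\gamma_i$ for $k$ in phase $i$. Let $j_i$ be the largest $j\ge0$ with $c_j>8\gamma_i$. Then $j_i<a_i$, and $j_i$ is non-decreasing in $i$.

We define a set $G_k$ for each $k$ in two passes.

1. For the last phase $i$, let $G_{a_i}=S_{a_i}$. For the other phases, in decreasing order of $i$, let $G_{a_i}$ be the set $F$ of Lemma 6 with $S=S_{a_i}$, $H=G_{a_{i+1}}$, $C=2\gamma_i$ and $L=a_{i+1}-j_i$.
2. For $k>a_i$ in phase $i$, let $G_k$ be the set $F$ of Lemma 6 with $S=S_k$, $H=G_{a_i}$, $C=2\gamma_i$ and $L=k-j_i$. If $\gamma_i=0$, simply let $G_k=G_{a_i}$.

Outcome (a) does not occur in these calls. It would give $1\le|X|\le j_i$ and $\mathit{cost}(X)\le4\gamma_i<c_{|X|}/2$, which is a refutation. In outcome (b), the set $H'$ does not refute the table, so $\mathit{cost}(H')\ge c_{|H|}-\eta\gamma_i$. Therefore
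$$\mathit{cost}(F)-c_{|F|}\le\mathit{cost}(H)-c_{|H|}+17\eta\gamma_i .$$
Since $\gamma_{i+1}<\gamma_i/2$, backward induction gives $\mathit{cost}(G_{a_i})\le(1+34\eta)\gamma_i$. This also verifies the hypothesis $\mathit{cost}(H)\le C$ of each call. The second pass adds at most $17\eta\gamma_i$ to the error, and $\gamma_i\le2c_k$. So for all $k$,
$$|G_k|\le k\qquad\text{and}\qquad\mathit{cost}(G_k)\le(1+102\eta)\,c_k,\tag{5}$$
with $|G_k|=k$ whenever $c_k>0$.

Suppose that $p\le p'$, that $p$ is in phase $i$, and that $p'$ is in phase $i$ or $i+1$. Then $G_p$ and $G_{p'}$ are linked by at most three calls, each with $L\le p'-j_i$. Hence
$$|G_p\triangle G_{p'}|\le48(p'-j_i)/\eta.\tag{6}$$

**Intervals of almost constant cost.** For each $k$ define
$$\ell(k)=k-\max\{j\ge0\mid c_j>32c_k\},\qquad\mu(k)=\lfloor\eta\,\ell(k)\rfloor .$$
Let $I(k)$ be the set of budgets within distance $\mu(k)$ of $k$. Writing $\ell=\ell(k)$ and $\mu=\mu(k)$, we have $0\le\mu<\ell\le k$. We claim that
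$$c_y\ge(1-257\eta)\,c_{k-\mu}\qquad\text{for all }y\in I(k).\tag{7}$$

This is trivial if $\mu=0$. Otherwise $\ell\ge2$. Let $j=k-\ell+1$, $p=k-\mu$ and $p'=\max I(k)$, so that $c_j\le32c_k\le32c_p$. We apply Lemma 5 to $S_j$ and $S_{p'}$, and get a set of $p$ facilities with cost at most
$$c_{p'}+64c_p\cdot\frac{2\mu}{\ell-1}\le c_{p'}+256\eta\,c_p .$$
This set does not refute the table, and (7) follows.

By (7), the costs in $I(k)$ are within a factor of $2$ of each other. So $I(k)$ meets at most two phases. Also, if $p\in I(k)$ is in phase $i$, then $8\gamma_i\le16c_p\le32c_k$, and thus $j_i\ge k-\ell$. Since $\mu+1\le\ell$, inequality (6) gives
$$|G_p\triangle G_{p'}|\le96\,\ell(k)/\eta\qquad\text{if }p\in I(k),\text{ and }p'\in I(k)\text{ or }p'=p+1.\tag{8}$$

**The algorithm.** Time is divided into *rounds*. If a round starts with budget $k$, the algorithm switches to $G_{k-\mu(k)}$ and keeps this set while the budget remains in $I(k)$. The first step with a budget outside $I(k)$ starts the next round.

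**Theorem 7.** *Given a $\rho$-approximate table, this online algorithm is $(1+\epsilon)\rho$-competitive for every budget sequence and has amortized recourse $O(\epsilon^{-2})$. Its preprocessing time is polynomial in the input size, $1/\epsilon$ and $\log\rho$.*

*Proof.* By (5) and (7), the set held at budget $y$ has at most $y$ facilities and costs at most $c_y(1+102\eta)/(1-257\eta)\le(1+\epsilon)c_y$. The running time follows from the bound on the number of restarts.

Consider consecutive rounds starting with budgets $k$ and $k'$, and let $y$ be the last budget of the first round. Then $y\in I(k)$ and $|y-k'|=1$. Apply (8) to each consecutive pair in the list
$$G_{k-\mu(k)},\quad G_y,\quad G_{k'},\quad G_{k'-\mu(k')} .$$
This shows that the switch closes at most $288(\ell(k)+\ell(k'))/\eta$ facilities.

A completed round that starts with budget $k$ lasts at least $\mu(k)+1>\eta\,\ell(k)$ steps. So in the first $T$ steps, the switches between completed rounds close at most $576T/\eta^2$ facilities in total. The switch into the last round closes at most $T$. □

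## 6 Bounded Recourse in Every Step

We now require the number of closings to be bounded in each step separately. In this model the ratio cannot approach $1$.

**Theorem 8.** *For every $m$ there is an instance on which every $6/5$-competitive algorithm for the growing budget closes at least $m/25$ facilities in some step.*

*Proof.* The customers are the cells of a grid with $2m$ rows and $3m$ columns. They have equal weights adding up to $1$. The facilities are the rows and the columns. A cell is at distance $3$ from its column, $4$ from its row, and $9$ from every other facility. All these lengths lie in $[3,9]$, so the shortest-path metric preserves them.

Write the budget as $(3-y)m$, where $0\le y\le1$. If a fraction $p$ of the rows is open, then at least a fraction $(y+2p)/3$ of the columns is not. So the cost is at least
$$g(y,p)=3+(y+2p)(6-5p)/3 .$$
This value can be attained for $p=0$ and for $p=1$. Hence the optimum is at most $\min\{3+2y,\,(11+y)/3\}$.

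We have $g(y,1/2)=(25+7y)/6$. This exceeds $6/5$ times the above minimum by at least $11/150$, the worst case being $y=2/5$. Since $|\partial g/\partial p|<5$, the algorithm never has $p\in[0.49,0.51]$ at these budgets.

The function $g$ is concave in $p$. Since $g(1,0)=5>\frac65\cdot4$, the algorithm has $p>1/2$ at budget $2m$. Since $g(0,1)=\frac{11}3>\frac65\cdot3$, it has $p<1/2$ at budget $3m$. So some step closes at least $0.02\cdot2m$ rows. □

For the upper bound, we must pass gradually from one solution to another. A transition that loses a factor of $3$ appears in [7]. We reduce this factor to about $3/2$ by using a few spare facilities and a random order, in the spirit of the bipoint rounding of Jain and Vazirani [10].

**Lemma 9.** *For every integer $q\ge1$ there is an integer $s$ with the following property. Let $A$ and $B$ be sets of $k$ facilities, each of cost at most $C$, where $C>0$, and let $D=|A\setminus B|$. Then $A$ can be turned into $B$ by $D$ openings and $D$ closings, made one at a time, so that every intermediate set has at most $k+2D/q+s$ facilities and costs at most $(3/2+1/q)C$.*

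*Proof.* Assume $D\ge1$, and let $P=A\setminus B$ and $Q=B\setminus A$. For a customer $x$, let $f_x=\Gamma_A(x)$ and $g_x=\Gamma_B(x)$, at distances $a_x$ and $b_x$ from $x$. Give each $h\in P\cup Q$ the *mass*
$$\frac1D+\frac1C\sum_{x:\;h\in\{f_x,g_x\}}w_x(2a_x+b_x).$$
The total mass is at most $8$. The *group* of $g\in Q$ consists of $g$ and all $f\in P$ with $\Gamma_B(f)=g$.

Let $\zeta>0$ be a small number depending only on $q$. Call $g\in Q$ *heavy* if its group has mass above $\zeta$, and call $f\in P$ heavy if its own mass is above $\zeta$. There are at most $s=\lceil16/\zeta\rceil$ heavy facilities.

Give one *clock* to the group of each non-heavy $g\in Q$, and a separate clock to each remaining non-heavy $f\in P$. The clocks are independent and uniform in $(0,1)$. For $t\in[0,1]$, let $E(t)$ consist of:

- $A\cap B$ and all heavy facilities;
- the other facilities of $Q$ whose clock is at most $t$;
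- the other facilities of $P$ whose clock exceeds $t$.

Whenever $f\in A$ is missing from $E(t)$, the facility $\Gamma_B(f)$ is present.

Let $Y_x(t)$ be the distance from $x$ to $\{f_x,g_x\}\cap E(t)$, or $2a_x+b_x$ if this set is empty. By (1), $d(x,E(t))\le Y_x(t)$. If $f_x$ and $g_x$ have two different clocks, then
$$\mathrm{Exp}[Y_x(t)]\le tb_x+(1-t)^2a_x+t(1-t)(2a_x+b_x)=(1-t^2)a_x+(2t-t^2)b_x .$$
If they share a clock, or if one of them is always present, the expectation is at most $(1-t)a_x+tb_x$, which is no larger. So $Y(t)=\sum_xw_xY_x(t)$ has expectation at most $(1+2t-2t^2)C\le3C/2$. Also, $Z(t)=|E(t)\cup E(t+1/q)|$ has expectation at most $k+D/q+s$.

Changing one clock changes $Y(t)/C$ and $Z(t)/D$ by at most the total mass of the facilities with that clock. The squares of these masses add up to at most $8\zeta$. By McDiarmid's bounded differences inequality [15], each of the two variables exceeds its mean by more than $1/q$ with probability at most $\exp(-1/(4\zeta q^2))$. Choose $\zeta$ so that this is less than $1/(2q+1)$. Then there is an outcome in which, at all multiples $t$ of $1/q$, we have $Y(t)\le(3/2+1/q)C$ and, if $t<1$, also $Z(t)\le k+2D/q+s$.

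Now visit the sets $A,E(0),E(1/q),\dots,E(1),B$ in order. In each transition, make the openings before the closings. Every intermediate set contains one of the two sets that it connects, and is contained in their union. Since $A\subseteq E(0)$ and $B\subseteq E(1)$, both bounds follow. □

**Theorem 10.** *For every $\epsilon$ there is an $r$ such that every instance has facility sets $F_1,\dots,F_n$ with $|F_k|\le k$, $\mathit{cost}(F_k)\le(3/2+\epsilon)\,\mathit{opt}_k$ and $|F_k\triangle F_{k+1}|\le r$ for all $k$.*

*Proof.* We use the sets $G_k$ of Section 5.2 for an optimal table. Let $q=\lceil3200/\eta^2\rceil$, take $s$ from Lemma 9, and let $\mu_0=8s+8$.

Start with $F_1=G_1$. Suppose that we have reached $F_k=G_k$ with $k<n$, and write $\ell=\ell(k)$ and $\mu=\mu(k)$. If $c_k=0$ or $k+\mu>n$, keep $G_k$ to the end; this is accurate enough by (5) and (7). Otherwise there are two cases.

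*Case 1:* $\mu<\mu_0$. Let $F_{k+1}=G_{k+1}$. Since $\ell<\mu_0/\eta$, inequality (8) shows that at most $96\mu_0/\eta^2$ facilities change.

*Case 2:* $\mu\ge\mu_0$. We will reach $F_{k'}=G_{k'}$ at $k'=k+\mu$. By (7) we have $c_{k'}>0$, so $|G_k|=k$ and $|G_{k'}|=k'$. Lemma 5, applied to $S_{k-\ell+1}$ and $G_{k'}$, gives $X\subseteq G_{k'}$ with $|X|=k$ and
$$\mathit{cost}(X)\le(1+102\eta)c_k+64c_k\mu/\ell\le(1+166\eta)c_k .$$
By (8) and $\ell\le2\mu/\eta$, we have $D=|G_k\setminus X|\le96\ell/\eta+\mu\le200\mu/\eta^2$. Therefore $2D/q+s\le\lfloor\mu/4\rfloor$.

Keep $G_k$ for $\lfloor\mu/4\rfloor$ steps. This leaves enough spare budget to turn $G_k$ into $X$ by Lemma 9. Spread these $2D$ changes over the next $\lfloor\mu/4\rfloor\ge\mu/8$ steps, making at most $q$ per step.

Then add the facilities of $G_{k'}\setminus X$ in a fixed order, so that $\max\{0,\mu-2i\}$ of them are open at budget $k'-i$. This respects the budget and makes at most two changes per step.

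By (7), the ratio throughout Case 2 is at most
$$\Big(\frac32+\frac1q\Big)\frac{1+166\eta}{1-257\eta}\le\frac32+\epsilon .$$
So the theorem holds with $r=\max\{q,\,96\mu_0/\eta^2\}$. □

Since $F_k$ depends only on $k$, the same sets serve a fluctuating budget with at most $r$ changes per step.

## 7 Final Comments

We have determined, up to constant factors, the amortized recourse needed to keep a $(1+\epsilon)$-approximate median, both for growing and for fluctuating budgets. Two of the arguments carry over to neighboring problems.

First, the estimate in Lemma 3 holds for each customer separately, and the only other ingredient of Theorem 4 is an incremental sequence with a constant ratio. The theorem therefore also holds for the $k$-center objective with $\mathcal C=\mathcal F$, where Gonzalez's algorithm [9] supplies such a sequence. Without recourse, Kozma [11] showed that no ratio below $2$ is possible for that objective.

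Second, Theorem 2(b) gives a lower bound for the dynamic model, in which $k$ is fixed and the customers change. Take $k=N+1$, add one very distant facility, and alternately insert and delete a customer at its location. While this customer is present, only $N$ facilities remain for the original instance. Ratio $1+\epsilon$ thus requires $\Omega(\epsilon^{-2})$ closings per update.

With constant recourse in every step, the infimum of the achievable ratios lies between $6/5$ and $3/2$, and we do not know its value. Our constants are also large. It would be interesting to know how little amortized recourse suffices to bring the ratio below $2$.

## References

[1] Sayan Bhattacharya, Martín Costa, and Ermiya Farokhnejad. Fully dynamic $k$-median with near-optimal update time and recourse. arXiv:2411.03121, 2024.

[2] T-H. Hubert Chan, Shaofeng H.-C. Jiang, Tianyi Wu, and Mengshi Zhao. Online clustering with nearly optimal consistency. In *Proc. International Conference on Learning Representations (ICLR)*, 2025.

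[3] Marek Chrobak and Mathilde Hurand. Better bounds for incremental medians. *Theoretical Computer Science*, 412(7):594–601, 2011.

[4] Marek Chrobak, Claire Kenyon, John Noga, and Neal E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.

[5] Marek Chrobak, Claire Kenyon, and Neal E. Young. The reverse greedy algorithm for the metric $k$-median problem. *Information Processing Letters*, 97(2):68–72, 2006.

[6] Vincent Cohen-Addad, Fabrizio Grandoni, Euiwoong Lee, Chris Schwiegelshohn, and Ola Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. In *Proc. 57th Symp. Theory of Computing (STOC)*, 2025.

[7] Chenglin Fan. Dynamic $k$-median with worst-case update time and recourse. arXiv:2611.17296, 2026.

[8] Hendrik Fichtenberger, Silvio Lattanzi, Ashkan Norouzi-Fard, and Ola Svensson. Consistent $k$-clustering for general metrics. In *Proc. 32nd Symp. on Discrete Algorithms (SODA)*, 2021.

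[9] Teofilo F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[10] Kamal Jain and Vijay V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

[11] László Kozma. The price of incrementality in $k$-center clustering. arXiv:2606.08713, 2026.

[12] Silvio Lattanzi and Sergei Vassilvitskii. Consistent $k$-clustering. In *Proc. 34th International Conference on Machine Learning (ICML)*, 2017.

[13] Shi Li and Ola Svensson. Approximating $k$-median via pseudo-approximation. *SIAM Journal on Computing*, 45(2):530–547, 2016.

[14] Guolong Lin, Chandrashekhar Nagarajan, Rajmohan Rajaraman, and David P. Williamson. A general approach for incremental approximation and hierarchical clustering. In *Proc. 17th Symp. on Discrete Algorithms (SODA)*, pages 1147–1156, 2006.

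[15] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] Nicole Megow, Martin Skutella, José Verschae, and Andreas Wiese. The power of recourse for online MST and TSP. *SIAM Journal on Computing*, 45(3):859–880, 2016.

[17] Ramgopal R. Mettu and C. Greg Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3):816–832, 2003.

[18] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
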